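\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\supp}{supp}
\newcommand{\dworld}{D_{\mathrm{world}}}
\newcommand{\mparagraph}[1]{\par\medskip\noindent\textbf{#1}\ \ }

\title{Innovation as Blind Guessing:\\
A Simpler Proof of the Almost Characterization of Hallucination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model \emph{innovates} when it gives positive probability to
statements absent from its training data. Working in the framework of Kalai and
Vempala (STOC 2024), Das and Srivastava (2026) proved that such a model
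hallucinates with high probability. They gave the result in three forms, each
with its own argument: an existence statement, a Markov-style rate bound, and a
high-confidence rate bound. We obtain all three, for every nonempty corpus, from
one line, which says that an innovation is no more likely to be true than a
uniformly random unseen statement. A short remark covers the empty corpus. The
same line improves the constant in the high-confidence bound from $1/(K+1)$ to
$|O|/K$, where $K$ bounds the number of facts and $|O|$ is the number of distinct
facts observed.
\end{abstract}

\section{Introduction}

Language models sometimes assert falsehoods, and part of this behavior has a
statistical explanation that does not refer to any architecture.
\citet{KV} gave such an explanation in a setting where facts are rare and the
training corpus does not favor any unseen statement over another. They proved
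that a calibrated model in this setting must hallucinate, provided that enough
probability mass is missing from the corpus. \citet{DS} then showed that much
less is needed: it is enough for the model to \emph{innovate}, that is, to put
some mass outside the corpus. Since a hallucination is always unseen, this
almost characterizes hallucination.

Their theorem comes in three forms (Theorem~\ref{thm:ds} below). The existence
form is proved by following one unseen statement in the support of the model.
The Markov-style form is proved by splitting an expectation at a threshold and
solving for a tail probability. That bound vanishes at the confidence level of
the existence form, so the high-confidence form is proved by a third argument,
which treats spread-out models and concentrated models separately.

\mparagraph{Contributions}
We replace these arguments by a comparison of two random unseen statements, one
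generated by the model and one chosen uniformly. Informally,
\[
  \Pr[\text{an innovation is true}]
  \;=\;\Pr[\text{a blind guess is true}]
  \;\le\;\frac{\text{maximum number of unseen facts}}
              {\text{number of unseen statements}}.
\]
Section~\ref{sec:existence} turns this into a tail bound, which at threshold
zero is the existence form. Section~\ref{sec:rates} reads off the two rate
bounds at other thresholds.

What allows one argument to do all of this is the numerator. If there are at
most $K$ facts and $|O|$ of them have been seen, then at most $K-|O|$ remain.
Rounding this up to $K$ is exactly what makes the Markov-style bound vanish at
high confidence. Without the rounding, a single observed fact already gives a
better constant than the case analysis does.

\mparagraph{Related Work}
The notion of innovation and the theorem reproved here are due to \citet{DS},
whose proofs are the closest earlier work and the simplest ones known to us.
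The underlying method goes back to \citet{KV}, who bound the expected mass that
a model puts on unseen facts and apply Markov's inequality. Our comparison is
that first-moment calculation phrased as a random experiment.
\citet[Proposition~5]{U} use a similar normalized expectation to relate
discovery to hallucination. A comparison with uniformly random errors
also appears, for a different purpose, in the reduction of \citet{KNVZ}. What we
add is the observation that the first moment, with unseen facts counted
correctly, also gives the high-confidence bound, and gives it with a better
constant. None of our proofs relies on a result from these papers.

\section{The Kalai-Vempala Framework}
\label{sec:framework}

We use the formulation of \citet{DS}. There is a finite set $\Omega$ of
statements. A distribution $p$ on $\Omega$ is drawn from a meta-distribution
$\dworld$, and the corpus $X$ consists of $n$ independent samples from $p$. A
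\emph{language model} is any map $\mathcal A$ from corpora to distributions on
$\Omega$, and we write $g=\mathcal A(X)$.

\mparagraph{Notation}
The \emph{facts} are $F=\supp(p)$ and the \emph{hallucinations} are
$H=\Omega\setminus F$. The statements occurring in $X$ form the set $O$, and
$U=\Omega\setminus O$ is the set of unseen statements. We call $g(H)$ the
\emph{hallucination rate}, $g(U)$ the \emph{innovation rate}, and $p(U)$ the
\emph{missing mass}. The model \emph{hallucinates} if $g(H)>0$ and
\emph{innovates} if $g(U)>0$.

Throughout, we fix a corpus $X$ of positive probability, and \emph{every
probability and expectation is conditioned on $X$}. Thus $O$, $U$ and $g$ are
fixed, while $p$, $F$ and $H$ are random. Samples from $p$ lie in its support,
so $O\subseteq F$ and $H\subseteq U$.

\subsection{Regularity Assumptions}

The following two assumptions of \citet{KV} are in force throughout the main
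text.

\begin{assumption}[$K$-Sparsity]
Every $p$ in the support of $\dworld$ has $|F|\le K$, where $K<|\Omega|$.
\end{assumption}

\begin{assumption}[Regular Facts]
The probability $\Pr[y\in F]$ is the same for all $y\in U$.
\end{assumption}

\mparagraph{Innovation Implies Hallucination}
We can now state the result to be reproved.

\begin{theorem}[{Theorems 3.3, 4.1 and 4.2 in \citet{DS}}]
\label{thm:ds}
For every language model the following hold.
\begin{enumerate}
\item[(a)] \emph{Existence.} If $g(U)>0$, then $\Pr[g(H)>0]\ge 1-K/|U|$.
\item[(b)] \emph{Markov-style bound.} For $\delta\in(K/|U|,1)$,
\[
  \Pr\left[g(H)\ge g(U)\left(1-\frac{K}{\delta|U|}\right)\right]\ge 1-\delta.
\]
\item[(c)] \emph{High-confidence bound.}
$\Pr[g(H)\ge g(U)/(K+1)]\ge 1-K/|U|$.
\end{enumerate}
\end{theorem}

\section{Innovation and Hallucination}
\label{sec:existence}

One direction of the characterization is immediate: since $H\subseteq U$, a
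model that hallucinates also innovates. For the other direction, the idea is
that a model which innovates and rarely hallucinates would be a good way of
guessing an unseen fact. Under Regular Facts, no way of guessing beats the
uniform one.

\subsection{Proof of Characterization}

\begin{theorem}[Innovation is blind guessing]
\label{thm:main}
If $g(U)>0$ and $0\le t<1$, then
\[
  \Pr\bigl[g(H)\le t\,g(U)\bigr]\;\le\;\frac{K-|O|}{(1-t)\,|U|}.
\]
\end{theorem}

\begin{proof}
Independently of $p$, draw $Y$ from $g(\,\cdot\mid U)$ and draw $Z$ uniformly
from $U$. Then
\begin{equation}
\label{eq:line}
  (1-t)\Pr\bigl[g(H)\le t\,g(U)\bigr]
  \;\le\;\Pr[Y\in F]
  \;=\;\Pr[Z\in F]
  \;\le\;\frac{K-|O|}{|U|}.
\end{equation}
The first step holds because, given $p$, the statement $Y$ is a fact with
probability $1-g(H)/g(U)$. The second holds because both sides are averages of
$\Pr[y\in F]$, which is constant on $U$. The third holds because $U$ contains
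$|F|-|O|\le K-|O|$ facts.
\end{proof}

Taking $t=0$ gives $\Pr[g(H)=0]\le (K-|O|)/|U|\le K/|U|$. This proves
Theorem~\ref{thm:ds}(a) and completes the characterization.

\section{Lower Bounds on the Hallucination Rate}
\label{sec:rates}

The rate bounds come from positive values of $t$. We derive them first, and
then record what they imply about missing mass.

\subsection{The Markov-style Bound}

Written in terms of the failure probability, Theorem~\ref{thm:main} reads as
follows.

\begin{corollary}[Markov-style bound]
\label{cor:markov}
For every $\delta>0$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:rate}
  g(H)\;\ge\;g(U)\left(1-\frac{K-|O|}{\delta|U|}\right).
\end{equation}
\end{corollary}

\begin{proof}
The claim is trivial if the right-hand side is at most $0$, or if $|O|=K$, which
forces $H=U$. Otherwise apply Theorem~\ref{thm:main} with $t$ equal to the
factor in parentheses.
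\end{proof}

Since $K-|O|\le K$, this proves Theorem~\ref{thm:ds}(b).

\subsection{The High-Confidence Bound}
\label{sec:high}

At $\delta=K/|U|$, the factor in Theorem~\ref{thm:ds}(b) becomes $0$. The factor
in \eqref{eq:rate} becomes $|O|/K$, so we have already proved the following.

\begin{corollary}[High-confidence bound]
\label{cor:high}
With probability at least $1-K/|U|$,
\[
  g(H)\;\ge\;\frac{|O|}{K}\,g(U).
\]
\end{corollary}

For a nonempty corpus, $|O|/K>1/(K+1)$, and Theorem~\ref{thm:ds}(c) follows.

\mparagraph{The Empty Corpus}
Parts (a) and (b) have been proved for all corpora. The statement of (c) also
formally permits a model trained on no data. To cover it, we borrow from
\citet{DS} the choice of a statement $y\in U$ maximizing $g(y)$, although we do
not need their case distinction. Theorem~\ref{thm:main}, applied with $t=0$ to
the point mass at $y$, gives $\Pr[y\in H]\ge 1-K/|U|$. Whenever $y\in H$,
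\[
  g(U)=g(H)+g(F\cap U)\le g(H)+Kg(y)\le (K+1)\,g(H).
\]
Theorem~\ref{thm:ds} is now proved in full.

\subsection{From Innovation Rate to Missing Mass}

For a partition $\Pi$ of $\Omega$, the \emph{coarsening} $p^\Pi$ gives mass
$p(B)/|B|$ to each element of each cell $B\in\Pi$. Put
$d=\max_{S\subseteq\Omega}|g(S)-p^\Pi(S)|$. The partition may depend on both $X$
and $p$. When it consists of the level sets of $g$, the number $d$ is the
miscalibration of \citet{KV}. The next statement is Proposition~4.3 of
\citet{DS} with $|O|$ in place of $K$. Their argument gives this version too,
and we include it in Appendix~\ref{app:proofs}, along with the proof of the
corollary below.

\begin{proposition}[Missing mass and innovation rate]
\label{prop:mass}
We always have $g(U)\ge p(U)/(|O|+1)-d$.
\end{proposition}

\begin{corollary}[Missing mass bounds]
\label{cor:mass}
For $\delta\in(K/|U|,1)$, with probability at least $1-\delta$,
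\begin{equation}
\label{eq:m1}
  g(H)\ge\frac{p(U)}{K+1}-\frac{1}{\delta|U|}-d.
\end{equation}
With probability at least $1-K/|U|$,
\begin{equation}
\label{eq:m2}
  g(H)\ge\frac{p(U)}{(K+1)^2}-\frac{d}{K+1}.
\end{equation}
If the corpus is nonempty, then with probability at least $1-K/|U|$,
\begin{equation}
\label{eq:m3}
  g(H)\ge\frac{p(U)}{2K}-\frac{|O|}{K}\,d.
\end{equation}
\end{corollary}

\mparagraph{Comparison with the Das-Srivastava Bounds}
Suppose that the corpus contains at least $K/2$ distinct statements. Then
Corollary~\ref{cor:high} says that at least half of the innovation mass is
hallucinated, where Theorem~\ref{thm:ds}(c) guarantees a $1/(K+1)$ fraction at
the same confidence. Inequalities \eqref{eq:m1} and \eqref{eq:m2} are
Corollaries~4.4 and~4.5 of \citet{DS}. For a calibrated model ($d=0$),
inequality \eqref{eq:m3} reduces the loss in \eqref{eq:m2} from quadratic to
linear in $K$.

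\section{Discussion}

\mparagraph{What Has Been Simplified}
The original proof of Theorem~\ref{thm:ds}(a) is already short, and
\eqref{eq:line} rests on the same averaging over $U$. Some such step is
unavoidable, since (a) for point masses is precisely the assertion that
$\Pr[y\in F]\le K/|U|$ for all $y\in U$. For (a) alone, our saving is therefore
modest: we neither choose a witness nor solve for the common value of
$\Pr[y\in F]$. The main saving is that the quantitative forms now cost no more
than the qualitative one. The splitting of the expectation in (b) and the case
analysis in (c) both disappear, and for every nonempty corpus the three
statements are three choices of $t$ in \eqref{eq:line}.

\mparagraph{Sharpness}
Theorem~\ref{thm:main} is exact at $t=0$. Let $K$ be an integer, let $F$ be a
uniformly random $K$-subset of $\Omega$, and let $p$ be uniform on $F$. All
$K$-sets containing $O$ give the corpus the same likelihood, so $F\cap U$ is
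conditionally a uniform $(K-|O|)$-subset of $U$. Both assumptions hold, and a
point mass on an unseen statement has $\Pr[g(H)=0]=(K-|O|)/|U|$. We make no claim
of optimality for $t>0$.

\section{Conclusion}

Under Regular Facts, a model's innovations are true exactly as often as blind
guesses, and under sparsity blind guesses are seldom true. These two remarks
account for both the existence and the rate of hallucination in the theorem of
Das and Srivastava. Appendix~\ref{app:r} shows that the proof also applies when
regularity holds only up to a factor.

\appendix

\section{Relaxing the Regular Facts Assumption}
\label{app:r}

The \emph{$r$-Regular Facts} condition of \citet{KV} requires only that
\[
  \Pr[y\in F]\le r\cdot\frac{\mathbb E\,|F\cap U|}{|U|}
  \qquad\text{for all } y\in U.
\]
The right-hand side equals $r\Pr[Z\in F]$. The equality in \eqref{eq:line} is
therefore replaced by $\Pr[Y\in F]\le r\Pr[Z\in F]$, and the bound in
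Theorem~\ref{thm:main} is multiplied by $r$. Regularity was used nowhere else, so
every bound of Sections~\ref{sec:existence} and~\ref{sec:rates} holds with its
failure probability multiplied by $r$. In particular,
Corollary~\ref{cor:markov} with $\delta/r$ in place of $\delta$ gives
\[
  \Pr\left[g(H)\ge g(U)\left(1-\frac{r(K-|O|)}{\delta|U|}\right)\right]
  \ge 1-\delta,
\]
and Section~\ref{sec:high} gives $\Pr[g(H)\ge g(U)/(K+1)]\ge 1-rK/|U|$. These
imply Theorems~A.2 and~A.3 of \citet{DS}.

\section{Proofs of the Missing Mass Bounds}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mass}]
A cell $B$ that meets $U$ satisfies
$|B|\le|B\cap U|+|O|\le(|O|+1)\,|B\cap U|$, so
$p^\Pi(B\cap U)\ge p(B)/(|O|+1)$. These cells cover $U$, and summing over them
gives $p^\Pi(U)\ge p(U)/(|O|+1)$. Finally, $g(U)\ge p^\Pi(U)-d$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mass}]
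Since $|O|\le K$, Proposition~\ref{prop:mass} gives $g(U)\ge p(U)/(K+1)-d$.
Inserting this in Theorem~\ref{thm:ds}(c), proved above, yields \eqref{eq:m2}.
Inserting it in Theorem~\ref{thm:ds}(b), with $a=K/(\delta|U|)\in(0,1)$, yields
\[
  g(H)\ge(1-a)\left(\frac{p(U)}{K+1}-d\right)
      \ge\frac{p(U)}{K+1}-\frac{a}{K+1}-d,
\]
and \eqref{eq:m1} follows from $a/(K+1)\le 1/(\delta|U|)$. For \eqref{eq:m3},
insert Proposition~\ref{prop:mass} in Corollary~\ref{cor:high} and use
$|O|/(|O|+1)\ge 1/2$.
\end{proof}

\end{document}
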